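\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\K}{\mathbf{K}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Op}{\mathcal{K}^{(r)}}
\newcommand{\dmu}{\,\mathrm{d}\mu}

\title{A short analysis of minimum resolution kernels on the hypercube\\ via a reflection identity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kirschner and de Klerk showed that a hierarchy of semidefinite programs yields non-negative polynomial kernels on $[-1,1]^n$ of degree $r$ and resolution $\sigma_r=O(1/r)$, and that these approximate every continuous $f$ with uniform error at most $2(1+\pi/\sqrt2)\,\omega_f(\sigma_r)$. We give a short, self-contained proof of both statements. For the error bound, a single identity for the second moment of the kernel replaces the usual passage to periodic functions. The argument also lowers the constant from about $6.44$ to $7/3$, which is best possible.
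\end{abstract}

\section{Introduction}

One way to approximate a continuous function $f$ on the hypercube $\K=[-1,1]^n$ is to average it against a non-negative polynomial kernel. Let $\mu$ be the product Chebyshev measure on $\K$, and let $K_r(\x,\y)$ be a polynomial of degree at most $r$ in $\x$. The approximation is then
\[
\Op(f)(\x)=\int_{\K} f(\y)K_r(\x,\y)\dmu(\y).
\]
Its error at a point $\x$ is governed by the second moment
\[
V(\x)=\int_{\K}\|\x-\y\|^2K_r(\x,\y)\dmu(\y).
\]
The kernel polynomial method \cite{Weisse} chooses $K_r$ by minimizing the \emph{resolution} $\sigma_r$, given by
\[
\sigma_r^2=\int_{\K}V(\x)\dmu(\x).
\]
Kirschner and de Klerk \cite{KdK} carried this out in several variables by semidefinite programming (SDP), and they bounded the uniform error in terms of $\sigma_r$. The obstacle to such a bound is that $\sigma_r^2$ is only the mean of $V$, whereas a uniform estimate needs its maximum. We remove it by observing that, for the kernels in question,
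\begin{equation}\label{eq:reflection}
V(x_1,\dots,x_n)+V\Bigl(\sqrt{1-x_1^2},\dots,\sqrt{1-x_n^2}\Bigr)=2\sigma_r^2 .
\end{equation}
Both terms are non-negative, so neither exceeds $2\sigma_r^2$.

\subsection*{Outline and contributions}

The main result of \cite{KdK} consists of an error bound and a bound on the optimal value of the SDP. We state both in Section~\ref{sec:main} and prove them in Section~\ref{sec:KPM}. No result from approximation theory is used, apart from the orthogonality of the Chebyshev polynomials.

The new part is the proof of the error bound from \eqref{eq:reflection}, which replaces all of \cite[Section~2.3]{KdK}. For the SDP bound we use the same classical product kernel as \cite{KdK}. There the only saving is that we write down its Gram matrix and compute just the coefficient that enters the objective.

Sections~\ref{sec:tight} and~\ref{sec:comparison} are not needed for the main result. They show that the constant $7/3$ and the order $1/r$ are optimal, and compare our proof with earlier ones.

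\subsection{Prior and related work}

Error bounds of this type go back to Jackson \cite{Jackson}. The standard proof treats periodic functions first and then substitutes $x=\cos\theta$. It is found in Rivlin's book \cite{Rivlin} and, in several variables, in \cite{KdK}. The more recent papers \cite[Appendix~A.3]{Musco} and \cite{SUW} also work with periodic convolutions.

Bounding the error of a positive operator by its second moment is the method of Korovkin \cite{Korovkin}, in the quantitative form of Shisha and Mond \cite{ShishaMond}. To obtain a sharp constant we majorize a step function by a quadratic, which is the moment method used for positive operators by Anastassiou \cite{Anastassiou}. For $n=1$, the formula for $V$ in terms of the first two kernel coefficients is known from work on pointwise estimates; see Lehnhoff \cite{Lehnhoff}, and also \cite{LupasMache}. This is the earlier work closest to our argument.\footnote{The quantity $\sup_{\x}V(\x)^{1/2}$ and the expression $1-2g_{e_i}+g_{2e_i}$, which occurs in Lemma~\ref{lem:moment}, also appear in commented-out lines of the arXiv source of \cite{KdK}.} Positivity at an auxiliary point is used in a similar spirit in \cite[Proposition~8]{GdKV}, to bound the mass of a squared kernel. We have not found the use of \eqref{eq:reflection}, or the constant $7/3$, in the literature.

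The univariate kernel in Section~\ref{sec:construction} is due to Fej\'er \cite{Fejer} and Korovkin \cite{Korovkin}, and its description by a vector of sines is classical \cite{Rivlin,Weisse}. Products of it are used in \cite{LaurentSlot} and \cite{KdK}.

\subsection{Notation}

We write $\N=\{0,1,2,\dots\}$ and $\N^n_r=\{\alpha\in\N^n:\sum_i\alpha_i\le r\}$. The number of non-zero entries of $\alpha$ is $H(\alpha)$, the standard unit vectors are $e_1,\dots,e_n$, and $\imath$ is the imaginary unit. By $M\succeq0$ we mean that $M$ is Hermitian positive semidefinite. The norm $\|\cdot\|$ is Euclidean, and $\|\cdot\|_\infty$ is the maximum norm on $\K$. The modulus of continuity of $f$ is
\[
\omega_f(\delta)=\max\{|f(\x)-f(\y)|:\x,\y\in\K,\ \|\x-\y\|\le\delta\}.
\]

\subsection{Chebyshev polynomials}

The polynomials $T_k$ are defined by $T_k(\cos\theta)=\cos k\theta$. In particular, $T_1(t)=t$ and $T_2(t)=2t^2-1$. The products $T_\alpha(\x)=\prod_iT_{\alpha_i}(x_i)$ are orthogonal for the probability measure
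\[
\mathrm{d}\mu(\x)=\prod_{i=1}^n\frac{\mathrm{d}x_i}{\pi\sqrt{1-x_i^2}},
\]
and $\int_{\K}T_\alpha^2\dmu=2^{-H(\alpha)}$.

\subsection{Main result}\label{sec:main}

As in \cite{KdK}, we consider kernels with the following properties.
\begin{enumerate}
\item[P1.] $K_r(\x,\y)=\sum_{\alpha\in\N^n_r}2^{H(\alpha)}g_\alpha T_\alpha(\x)T_\alpha(\y)$, with real coefficients $g_\alpha$ that may depend on $r$.
\item[P2.] $K_r\ge0$ on $\K\times\K$.
\item[P3.] $\int_{\K}K_r(\x,\y)\dmu(\y)=1$ for every $\x\in\K$.
\item[P4.] $\sigma_r\to0$ as $r\to\infty$.
\end{enumerate}
The factor $2^{H(\alpha)}$ is only a normalization. If we put $g_\alpha=0$ for $\alpha\notin\N^n_r$, orthogonality gives
\begin{equation}\label{eq:eigen}
\Op(T_\alpha)=g_\alpha T_\alpha\qquad(\alpha\in\N^n),
\end{equation}
and P3 says that $g_0=1$.

The first statement is \cite[Proposition~1]{KdK}, with $7/3$ in place of $2(1+\pi/\sqrt2)$.

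\begin{proposition}\label{prop:error}
If $K_r$ satisfies P1--P3, then every continuous $f:\K\to\mathbb{R}$ satisfies
\[
\|\Op(f)-f\|_\infty\le\tfrac73\,\omega_f(\sigma_r).
\]
In particular, under P1--P4 we have $\Op(f)\to f$ uniformly on $\K$.
\end{proposition}

Let $v(\phi)=[\exp(\imath\alpha^T\phi)]_{\alpha\in\N^n_r}$ for $\phi\in\mathbb{R}^n$. The SDP of \cite{KdK}, in the variables $(g_\alpha)_{\alpha\in\N^n_r}$ and $M$, is
\begin{equation}\label{eq:SDP}
\begin{aligned}
\text{minimize}\quad&\sum_{i=1}^n(1-g_{e_i})\\
\text{subject to}\quad&\sum_{\alpha\in\N^n_r}2^{H(\alpha)}g_\alpha\prod_{i=1}^n\cos(\alpha_i\phi_i)=v(\phi)^*Mv(\phi)\quad\text{for all }\phi,\\
&g_0=1,\qquad M\succeq0.
\end{aligned}
\end{equation}
The second statement contains \cite[Proposition~2]{KdK}.

\begin{proposition}\label{prop:rate}
Let $n,r\ge1$. For every feasible point of \eqref{eq:SDP}, the kernel defined by P1 satisfies P2 and P3, and $\sigma_r^2$ equals the objective value. The minimum is attained, and an optimal kernel has
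\[
\sigma_r^2\le n\Bigl(1-\cos\frac{n\pi}{r+n}\Bigr)\le\frac{n^3\pi^2}{2(r+n)^2}.
\]
\end{proposition}

Thus the optimal kernels satisfy P1--P4, with $\sigma_r=O(1/r)$ for fixed $n$.

\section{The kernel polynomial method}\label{sec:KPM}

\subsection{Uniform convergence in terms of $\sigma_r$}\label{sec:uniform}

\begin{lemma}\label{lem:moment}
Under P1--P3 we have $\sigma_r^2=\sum_{i=1}^n(1-g_{e_i})$, and $0<V(\x)\le2\sigma_r^2$ for all $\x\in\K$.
\end{lemma}

\begin{proof}
By P2 and P3, $K_r(\x,\y)\dmu(\y)$ is a probability measure for each $\x\in\K$. It has no atoms, so $V(\x)>0$. Expand $(x_i-y_i)^2$, and use $t^2=\frac12(1+T_2(t))$ and \eqref{eq:eigen}. This gives
\[
V(\x)=\sum_{i=1}^n\Bigl(x_i^2-2g_{e_i}x_i^2+\frac{1+g_{2e_i}T_2(x_i)}{2}\Bigr)
=\sum_{i=1}^n(1-g_{e_i})+\sum_{i=1}^nb_iT_2(x_i),
\]
where $b_i=\frac12(1-2g_{e_i}+g_{2e_i})$. The last sum has $\mu$-mean zero, so the constant term is $\sigma_r^2$. The last sum also changes sign when every $x_i$ is replaced by $\sqrt{1-x_i^2}$. This proves \eqref{eq:reflection}, and hence $V(\x)\le2\sigma_r^2$.
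\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:error}]
For $\x,\y\in\K$ let $j=\lfloor\|\x-\y\|/\sigma_r\rfloor$. The segment from $\x$ to $\y$ lies in $\K$ and splits into $j+1$ pieces of length at most $\sigma_r$. Since $j$ is an integer, $(j-1)(j-2)\ge0$, that is, $j+1\le(5+j^2)/3$. Therefore
\[
|f(\y)-f(\x)|\le(j+1)\,\omega_f(\sigma_r)\le\frac13\Bigl(5+\frac{\|\x-\y\|^2}{\sigma_r^2}\Bigr)\omega_f(\sigma_r).
\]
Integrating against the probability measure $K_r(\x,\y)\dmu(\y)$ and using Lemma~\ref{lem:moment}, we get
\[
|\Op(f)(\x)-f(\x)|\le\frac13\Bigl(5+\frac{V(\x)}{\sigma_r^2}\Bigr)\omega_f(\sigma_r)\le\frac73\,\omega_f(\sigma_r).
\]
Under P4 the right-hand side tends to zero, because $f$ is uniformly continuous.
\end{proof}

\subsection{Constructing kernels of small resolution}\label{sec:construction}

\begin{proof}[Proof of Proposition~\ref{prop:rate}]
Let $(g,M)$ be feasible, and put $p(\phi)=v(\phi)^*Mv(\phi)\ge0$. For $x_i=\cos\theta_i$ and $y_i=\cos\psi_i$, the identity $2\cos s\cos t=\cos(s+t)+\cos(s-t)$ gives
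\[
K_r(\x,\y)=2^{-n}\sum_{\varepsilon\in\{\pm1\}^n}p(\theta_1+\varepsilon_1\psi_1,\dots,\theta_n+\varepsilon_n\psi_n)\ge0 .
\]
So P2 holds, P3 holds because $g_0=1$, and the objective value is $\sigma_r^2$ by Lemma~\ref{lem:moment}. Comparing Fourier coefficients in \eqref{eq:SDP} shows that $\operatorname{Tr}M=1$ and that $g$ depends linearly on $M$. Hence the feasible set is compact, and it remains to exhibit one good feasible point.

Let $k=\lfloor r/n\rfloor$ and $\tau=\pi/(k+2)$. Put $a_j=c\sin((j+1)\tau)$, with $c$ chosen so that $\sum_{j=0}^ka_j^2=1$. Then
\begin{equation}\label{eq:square}
\Bigl|\sum_{j=0}^ka_je^{\imath jt}\Bigr|^2=1+2\sum_{\ell=1}^k\rho_\ell\cos\ell t,
\qquad\text{where }\rho_\ell=\sum_{j=0}^{k-\ell}a_ja_{j+\ell}.
\end{equation}
Here $\rho_0=1$, and $\rho_\ell=0$ for $\ell>k$. Since $a_{-1}=a_{k+1}=0$ and $a_{j-1}+a_{j+1}=2a_j\cos\tau$, we have
\[
\rho_1=\frac12\sum_{j=0}^ka_j(a_{j-1}+a_{j+1})=\cos\tau .
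\]
Set $u_\alpha=\prod_ia_{\alpha_i}$ for $\alpha\in\{0,\dots,k\}^n\subseteq\N^n_r$, and $u_\alpha=0$ for all other $\alpha\in\N^n_r$. The product of the identities \eqref{eq:square} for $t=\phi_1,\dots,\phi_n$ says that $M=uu^T$ and $g_\alpha=\prod_i\rho_{\alpha_i}$ are feasible. The objective value is $n(1-\cos\tau)$. The claimed bounds follow, because $k+2>r/n+1$ gives $\tau<n\pi/(r+n)<\pi$, and because $1-\cos t\le t^2/2$.
\end{proof}

This completes the proof of the main result.

\section{Tightness of the bounds}\label{sec:tight}

\begin{remark}[The order $1/r$]
The function $f(\x)=\cos\bigl(\pi(r+1)(x_1+1)/2\bigr)$ takes the values $\pm1$ alternately at $r+2$ points of the first coordinate axis. A polynomial at distance less than $1$ from $f$ changes sign at least $r+1$ times along that axis, so its degree exceeds $r$. As $f$ has Lipschitz constant $\pi(r+1)/2$, no method of degree $r$ has worst-case error below $2/(\pi(r+1))$ on $1$-Lipschitz functions. By Proposition~\ref{prop:error}, every kernel with P1--P3 therefore has $\sigma_r\ge6/(7\pi(r+1))$.
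\end{remark}

\begin{proposition}\label{prop:sharp}
For every $n$, the constant $7/3$ in Proposition~\ref{prop:error} cannot be replaced by a smaller one.
\end{proposition}

\begin{proof}
Fix $w_1\in(2/3,1)$ and put $w_2=1-w_1$. For $0<h<1/2$ let $s_1=\arcsin h$, $s_2=\arcsin 2h$ and $\lambda_\ell=w_1\cos\ell s_1+w_2\cos\ell s_2$. Then
\[
1-\lambda_1=\tfrac12(4-3w_1)h^2+O(h^4).
\]
Since $4-3w_1<2$, we can fix $h$ and $\delta$ with $\sqrt{1-\lambda_1}<\delta<h$.

Put $\eta=(h-\delta)/2$. Let $F$ be the continuous function on $[0,1]$ with $F(0)=0$ that increases linearly by $1$ on each of $[0,\eta]$, $[h-\eta,h]$ and $[2h-\eta,2h]$, and is constant on the remaining intervals. The three intervals are at distance at least $\delta$ from one another. Hence $f(\x)=F(|x_1|)$ has $\omega_f(\delta)\le1$, while $F(h)=2$ and $F(2h)=3$.

Let $K_r$ be optimal kernels from Proposition~\ref{prop:rate}. For $x_1=\cos\theta$ define
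\[
\widetilde K_r(\x,\y)=\sum_{j=1}^2\sum_{\varepsilon=\pm1}\frac{w_j}{2}\,K_r\bigl((\cos(\theta+\varepsilon s_j),x_2,\dots,x_n),\y\bigr).
\]
This kernel satisfies P1--P3, with coefficients $\lambda_{\alpha_1}g_\alpha$. Proposition~\ref{prop:error}, applied to the function $x_1$, shows that $g_{e_1}\to1$ as $r\to\infty$. By Lemma~\ref{lem:moment}, the resolution of $\widetilde K_r$ thus satisfies
\[
\widetilde\sigma_r^2=\sigma_r^2+g_{e_1}(1-\lambda_1)\to1-\lambda_1<\delta^2 ,
\]
so $\omega_f(\widetilde\sigma_r)\le1$ for large $r$. On the other hand, $\Op(f)\to f$ gives
\[
\widetilde{\mathcal K}^{(r)}(f)(0)-f(0)=\sum_{j=1}^2\sum_{\varepsilon=\pm1}\frac{w_j}{2}\,\Op(f)(\varepsilon jh\,e_1)\to2w_1+3w_2=3-w_1 .
\]
Any valid constant is therefore at least $3-w_1$, and we let $w_1$ tend to $2/3$.
\end{proof}

\section{Comparison to proofs by periodic convolution}\label{sec:comparison}

The proof of the error bound in \cite[Section~2.3]{KdK} has five steps. It proves an estimate on the torus, using $t^2\le\frac{\pi^2}{2}(1-\cos t)$ for $|t|\le\pi$. It lifts $f$ to an even periodic function. It shows that the sine terms of the convolution vanish. It compares the moduli of continuity of $f$ and its lift. Finally, it identifies the periodic operator with $\Op$ by a change of variables.

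One can shorten this by writing the operator as an average of the translates $f(\cos(\arccos x+t))$, as in \cite{Lehnhoff}. For a kernel given by P1--P3, one must then still prove that representation, check that its weight is non-negative, and estimate a trigonometric moment. Section~\ref{sec:uniform} has none of these steps. Its only computation is the expansion of $V$, and this also yields the formula $\sigma_r^2=\sum_i(1-g_{e_i})$, which is needed in any case to relate the SDP to the resolution.

The periodic structure is not used implicitly either. The same proof works for measures that come with no translation operator.

\begin{remark}[Other measures]
Let $\nu$ be a symmetric probability measure on $[-1,1]$ without atoms, let $m$ be its second moment, and put $\kappa=\min\{m,1-m\}$. Take $\mu=\nu^{\otimes n}$, and use products of the orthogonal polynomials of $\nu$ in P1. These polynomials begin with $1$, $t$ and $t^2-m$, so as before
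\[
V(\x)=\sigma_r^2+\sum_{i=1}^nb_i(x_i^2-m)
\]
for some constants $b_i$. Since $|x_i^2-m|\le1-\kappa$, there is a point $\x'\in\K$ with $(x_i')^2-m=-\frac{\kappa}{1-\kappa}(x_i^2-m)$ for all $i$. Then $\kappa V(\x)+(1-\kappa)V(\x')=\sigma_r^2$, and so $V\le\sigma_r^2/\kappa$. Proposition~\ref{prop:error} follows with the constant $(5+1/\kappa)/3$. For Legendre kernels this is $8/3$.
\end{remark}

For the SDP bound, \cite{KdK} relies on Fej\'er's factorization theorem and on the closed-form solution of the univariate problem from \cite{Weisse}. An upper bound requires only a feasible point, so Section~\ref{sec:construction} needs neither.

\section{Concluding remarks}

The resolution controls the uniform error because, whatever the degree of the kernel, its second moment is a non-negative affine function of $(x_1^2,\dots,x_n^2)\in[0,1]^n$. Such a function is at most twice its value at the centre of that cube, and this value is $\sigma_r^2$.

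Proposition~\ref{prop:sharp} concerns the class of all kernels with P1--P3. We have not determined the best constant for the optimal kernels of \eqref{eq:SDP} alone, and we do not address the question in \cite{KdK} of finding these kernels in closed form.

\end{document}
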